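# Emit Before You Know the Root: Tight Bounds for Enumerating Edges of a Directed Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plan can be executed while it is still being computed, provided that its parts are emitted early and with small delay. Casel and Neubert studied this for the edges of a spanning tree and found a barrier in directed graphs. If a graph with $n$ vertices and $m$ edges is given by outgoing adjacency lists and no root is supplied, an algorithm that never errs may need $\Omega(m)$ steps to emit its first edge. We determine how far this barrier recedes when the algorithm may emit $k$ *spare* edges, which the final tree does not use, or may fail with small probability.

Our main result is an unconditional adversary lower bound, which we match with an algorithm. For every fixed $k$, the optimal deterministic delay without preprocessing is $\Theta(n\,(m/n)^{1/(k+1)})$. On dense graphs, one spare edge thus lowers the delay from $\Theta(n^2)$ to $\Theta(n^{3/2})$. As $m/n$ grows, delay $O(n)$ without preprocessing is attainable with $\Theta(\log(m/n)/\log\log(m/n))$ spare edges and no fewer.

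With randomization, delay $O(n/\delta)$ suffices to emit exactly a directed spanning tree with probability $1-\delta$. For constant $\delta\le 1/3$ this is optimal unless preprocessing takes $\Omega(m)$ time. With edge weights the barrier persists: for fixed $k$, even randomized algorithms need $\Omega(m)$ preprocessing or delay.

## 1 Introduction

When a network is built or traversed according to a computed plan, work can begin as soon as the first part of the plan is known. The speed of the planner is then measured by its *preprocessing time* and by the *delay* between consecutive parts. This view has been applied to shortest distances [1], to scheduling [11], and by Casel and Neubert [2] to spanning trees.

Casel and Neubert give efficient enumeration algorithms for undirected graphs, and for unweighted directed graphs with a given root. They show that two variants need $\Omega(m)$ preprocessing or delay: directed graphs without a given root, and directed graphs with weights [2, Theorems 11 and 14]. For the former, their adversary presents two cliques, waits for the first emitted edge, and then reveals that the only way into one clique is through the head of this edge.

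But how much has the algorithm lost at this point? Had it emitted a Hamiltonian cycle of that clique, the adversary could have invalidated only one edge of the cycle. For a planner, this is a single wasted step in exchange for a long head start. We therefore ask how the delay depends on the number of steps that may be wasted, and whether random choices can avoid the waste altogether.

### Our Contribution

We allow an algorithm to emit up to $k$ *spare* edges in addition to the $n-1$ edges of a directed spanning tree. Write $\overline\Delta=m/n$. All results concern outgoing adjacency lists, as in [2], and Table 1 summarizes them.

- For **deterministic** algorithms with preprocessing $p$ and delay $d\ge n$, we prove that $(p+d)(d/n)^k$ must be $\Omega(m)$ for every fixed $k$ (Section 3.1). The adversary forces $k+1$ mistakes on $k+1$ different time scales and realizes all of them in one graph.
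- A **matching algorithm** attains this tradeoff (Section 3.2). The dependence of the two bounds on $k$ is precise enough to give the number of spare edges needed for delay $O(n)$ up to a constant factor.
- **Randomized** algorithms solve the original problem, without spare edges, with delay $O(n/\delta)$ and error probability $\delta$ (Section 3.3). On dense graphs and for constant $\delta$, this is the delay that [2] achieves with a given root. The adversary of [2] is adaptive and thus concerns algorithms that never err, so there is no contradiction.
- With **edge weights**, the barrier survives both randomization and any fixed number of spare edges (Section 3.4).

**Table 1.** Results for directed graphs without a given root. Upper bounds need no preprocessing. Lower bounds on the delay also hold with preprocessing $o(m)$, except in the second row, for which Corollary 8 gives the full tradeoff.

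| Problem Variant | Lower Bounds | Upper Bounds |
|---|---|---|
| Deterministic, no spare edges [2] | $\Omega(m)$ delay | $O(m)$ total time |
| Deterministic, fixed $k$ | $\Omega(n\overline\Delta^{1/(k+1)})$ delay | $O(n\overline\Delta^{1/(k+1)})$ delay |
| Deterministic, delay $O(n)$, no preprocessing | $k\in\Omega\big(\frac{\log\overline\Delta}{\log\log\overline\Delta}\big)$ | $k\in O\big(\frac{\log\overline\Delta}{\log\log\overline\Delta}\big)$ |
| Error $1/3$, no spare edges | $\Omega(n)$ delay | $O(n)$ delay |
| Error $\delta\le 1/3$, no spare edges | $\Omega(\min(m,n/\delta))$ delay if $m\ge4n^{3/2}$ | $O(\min(m,n/\delta))$ delay |
| Weighted, error $1/3$, $k\le n/4$ | $\Omega(m/(k+1))$ delay | $O(m+n\log n)$ total time [7] |

Several ingredients come from earlier work. We use the model and the three-phase layout of algorithms from [1, 2], and our extension step generalizes the prioritized version of Prim's algorithm in [2]. That a cycle loses only the edge at which it is entered is the observation behind the algorithm of Chu and Liu [3] and Edmonds [5]. Our search is a depth first search with strongly connected components in the manner of Tarjan [12]. Lemma 3 is a standard tree clustering in the style of Frederickson [6].

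Spare edges resemble *recourse* in online algorithms, which has been studied for spanning trees [10] and arborescences [4]. There, mistakes are caused by input that has not arrived. Here the whole input is available, and mistakes are caused by the time needed to read it. Listing *all* directed spanning trees, recently solved in optimal total time by Gawrychowski and Knapik [8], is a different task from listing the edges of one. We know of no earlier bound for our task that goes beyond those in [2].

## 2 Preliminaries and Techniques

### 2.1 Graph Notation and Data Structure

Graphs are directed and have no loops or parallel edges. The edge $(u,v)$ has *tail* $u$ and *head* $v$. A *directed spanning tree* (DST) is an acyclic spanning subgraph in which one vertex, the root, has in-degree 0 and all others have in-degree 1. An MDST is a DST of minimum weight.

All bounds are worst-case bounds over the graphs with $n$ vertices and at most $m$ edges that have a DST. We assume $n\ge12$ and $4n\le m<n^2$. Algorithms know $n$ and $m$ and run on a word RAM. They can query the out-degree of a vertex and the next entry of its outgoing adjacency list. Reading the $i$th entry of a list therefore requires $i$ queries to that list.

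### 2.2 Enumeration with Spare Edges

An algorithm enumerates a DST *with at most $k$ spare edges* if it emits at most $n-1+k$ distinct edges of the input, and these contain a DST. The case $k=0$ is the problem of [2]. For MDSTs the definition is analogous.

The algorithm has *preprocessing* $p$ and *delay* $d$ if it emits the first edge within $p+d$ steps and each further edge within $d$ steps of the previous one. A randomized algorithm can draw a uniform integer from a given range in one step. It has *error* $\delta$ if, on every input, it meets all requirements with probability at least $1-\delta$.

### 2.3 Amortized Analysis for Upper Bounds

Computed edges wait in a *solution queue* [9, 1], from which they are emitted at regular intervals. A stock of $b$ edges pays for $O(bd)$ steps at delay $O(d)$. Our algorithms repeatedly use one stock to pay for finding a larger one, until they can afford to read the whole graph.

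### 2.4 Proof Techniques for Lower Bounds

Our lower bounds count only queries. They use only that, for $i\le n-1$, the $i$th edge is emitted within $p+id$ queries.

Against deterministic algorithms, we fix list entries adaptively and complete them to a valid input at the end. Against randomized algorithms, we fix the random choices and average over a distribution of inputs [13]. We then compare each run with the run on a *reference graph*, which need not have a DST. The two runs agree until they reach an entry in which the graphs differ.

## 3 Theoretical Results

### 3.1 Lower Bounds with Spare Edges

We first show that delay $\Theta(n)$ is the best one can hope for with few spare edges and little preprocessing.

**Theorem 1.** *Let $k\le n/4$. Every algorithm that enumerates a DST with at most $k$ spare edges and error at most $1/3$ satisfies*
$$p+(\overline\Delta/4+2k+2)\,d>m/80 .$$
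*In particular, $k\in O(\overline\Delta)$ and $p\in o(m)$ imply $d\in\Omega(n)$.*

**Proof.** Let $D=\lfloor\overline\Delta/4\rfloor$ and $\ell=n-D-1\ge n/2$. The reference graph consists of a bi-directed cycle $v_1,\dots,v_\ell$ and $D+1$ vertices of out-degree 0, called sinks. Each $v_i$ lists the first $D$ sinks and then its two neighbors on the cycle. There are at most $m$ edges.

Obtain $G_i^+$ by redirecting $(v_{i-1},v_i)$, $(v_{i+1},v_i)$ and $(v_i,v_{i-1})$ to the last sink. This graph has a DST, and every DST contains the path $v_i,v_{i+1},\dots,v_{i-1}$. Define $G_i^-$ symmetrically for the opposite direction. A DST of $G_i^+$ and a DST of $G_i^-$ share only edges into sinks, hence at most $D+1$ edges.

Let $t=\ell(D+1)/10\ge m/80$ and $\kappa=D+2k+2\le n-1$, and suppose that $p+\kappa d\le t$. Fix the random choices. Within $t$ queries to the reference graph, the algorithm reaches a cycle edge in at most $\ell/10$ lists. So for at least $7\ell/10$ indices $i$, its runs on $G_i^+$ and $G_i^-$ agree for $t$ queries.

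If both runs succeeded, they would emit the same first $\kappa$ edges, and at least $\kappa-2k=D+2$ of these would belong to both trees. This is impossible. The algorithm thus fails on at least a $7/20$ fraction of the $2\ell$ inputs, which exceeds $1/3$. ∎

Deterministic algorithms cannot reach this delay with a constant number of spare edges when $\overline\Delta$ is unbounded.

**Theorem 2.** *Let $k\ge0$ and $d\ge n$. Every deterministic algorithm that enumerates a DST with at most $k$ spare edges satisfies*
$$(p+d)\left(\frac dn\right)^{k}>\frac{m}{\big(2^{22}(k+1)^9\big)^{k+1}} .$$

The adversary must never reveal a large strongly connected subgraph, since one spare edge would then buy many tree edges. A large explored region with a single exit is just as harmful. Moreover, the algorithm can afford to inspect all degrees and the beginning of every list.

Our adversary therefore arranges the revealed edges along a forest of small vertex sets. Every inner node has at least $k+1$ branches, each ending in hidden edges. This allows it to invalidate any $k+1$ emitted edges whose heads lie at different nodes. As time passes, the hidden edges have to move deeper into the lists, and the forest has to be coarsened. The following lemma serves this purpose.

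**Lemma 3.** *Let $q\ge1$ and $qL\le n$. Consider a rooted forest with at most $q+1$ children per node, nonnegative node weights of at most $L$, total weight at most $n$, and at most $q$ marked nodes. Its nodes can be partitioned into at most $19qn/L$ pieces of weight at most $L$, such that every marked node is a piece by itself and every piece is one of the following:*

1. *a single node;*
2. *a connected subtree such that at most one node outside it has its parent in it;*
3. *a union of whole trees.*

**Proof.** Repeatedly select a deepest node whose remaining subtree weighs more than $L$, and discard that subtree. At most $n/L$ nodes are selected. Add the marked nodes and close the set under lowest common ancestors within each tree. This gives a set $M$ with $|M|\le2(n/L+q)\le4n/L$.

Each component of the forest without $M$ weighs at most $L$. It has at most one child in $M$, because the lowest common ancestor of two such children would lie in the component.

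Take as pieces the nodes of $M$ and the at most $(q+2)|M|$ components adjacent to $M$. The other components are whole trees, which we pack greedily into at most $2n/L+1$ pieces. The total is at most $(4q+15)n/L\le19qn/L$. ∎

**Proof of Theorem 2.** Let $q=k+1$ and suppose that the inequality fails. We may assume that the algorithm reads the entire list of $u$ before it emits an edge $(u,v)$. As $d\ge n$, it then emits its $i$th edge within $p+2id$ queries.

**Parameters.** For $1\le j\le q$, set
$$\rho=\Big\lceil 2^{21}q^8\,\frac dn\Big\rceil,\qquad s_1=\Big\lceil 2^{8}q^4\,\frac{p+d}n\Big\rceil,\qquad s_j=\rho^{\,j-1}s_1,\qquad L_j=2^{10}q^4s_j .$$
Rounding at most doubles $\rho$ and $s_1$, so our assumption gives $s_q\le m/(2^{10}q^5n)$. In particular $qL_q\le n$. Let $N$ be the largest multiple of $s_1$ with $(q+2)N\le n$. Then
$$n\le 6qN\qquad\text{and}\qquad 2^8q^4\le s_1\le s_q\le \frac{N}{100q^4}. \tag{1}$$

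The adversary works in $q$ *stages*. Let $t_j=Ns_j/(16q^3)$. Stage $j$ ends just before query number $\lfloor t_j\rfloor+1$, counted from the start of the run, or when the algorithm makes no further queries. Since $t_j\ge ns_j/(96q^4)$, we have
$$t_1\ge 2(p+d)\qquad\text{and}\qquad t_j\ge p+6dL_{j-1}\quad\text{for } j\ge2. \tag{2}$$

**Vertices and degrees.** There are $N$ *columns*. Column $x$ consists of the vertices $(x,0),\dots,(x,q+1)$, and we call $i$ the *level* of $(x,i)$. The out-degree is 1 on level 0, $s_i+1$ on level $i\in\{1,\dots,q\}$, and $2s_q$ on level $q+1$. The vertices outside the columns have out-degree 0. Every graph with these degrees has at most $5Ns_q\le m$ edges.

**State of the adversary.** The adversary *fixes* list entries over time and reveals only fixed entries. In stage $j$ it maintains the following objects.

- A family of disjoint *units*, each a set of $s_j$ columns. Some columns of a unit are *intact*. For an intact column $x$, we call $(x,j)$ a *gate* of the unit.
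- A rooted forest whose leaves are the units. A unit that forms a tree by itself is *fresh*. A node is *below* another if it is equal to it or a descendant of it.
- A set of *placed* vertices, each assigned to one node of the forest.

Reachability refers to fixed edges. A vertex *reaches a unit* if it reaches a vertex placed at that unit. There are four invariants.

- **(I1)** Each unit has at least $(1-\frac j{2q})s_j$ intact columns, and at least $(1-\frac{j-1}{2q})s_j$ at the beginning of stage $j$. If $x$ is intact in $U$ and $i\ge j$, then exactly the first $s_j$ entries of $(x,i)$ are fixed, and they are the level-0 vertices of $U$. All other lists are completely fixed.
- **(I2)** All level-0 vertices and all heads of fixed edges are placed. A fixed edge whose tail is placed at $\nu$ has its head placed below $\nu$. The gates of a unit and its vertices of levels 0 and 1 are placed at that unit. Vertices $(x,i)$ with $x$ intact and $i>j$ are not placed.
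- **(I3)** A vertex placed at a unit reaches all gates of that unit. A vertex placed at an inner node $\nu$ reaches a unit below each of at least $q$ children of $\nu$.
- **(I4)** Each node has at most $q+1$ children and holds at most $L_j$ vertices.

Initially, the columns are split into fresh units of size $s_1$, and all columns are intact. Each $(x,0)$ points to $(x,1)$, the other entries are fixed as in (I1), and levels 0 and 1 are placed at their units. The invariants hold.

We will show that at least $N/2$ columns lie in fresh units at all times. By (1), there are then always enough fresh units for the operations below.

**Answering queries.** We use two operations on a unit $U$ in stage $j$.

To *close* an intact column $x$ of $U$, set the last entry of its gate to $(y,1)$ for some other column $y$ of $U$. Fill each list of $(x,i)$ with $i>j$ with level-0 vertices that do not yet occur in it. The column is no longer intact, and these vertices $(x,i)$ remain unplaced.

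To *wire* $U$ to other units $U_1,\dots,U_q$, close all its intact columns, except that the last entries of the gates now go to level-0 vertices of $U_1,\dots,U_q$. Each $U_i$ is used at least once, which is possible because $U$ has at least $s_j/2\ge q$ gates. Afterwards $U$ is no longer a unit. By (I3), every vertex that reached $U$ now reaches all of $U_1,\dots,U_q$.

Suppose that the algorithm asks for an entry that is not fixed. This entry belongs to an intact column $x$ of some unit $U$. The adversary closes $x$ if this preserves the lower bound in (I1). Otherwise it *expands* $U$: it wires $U$ to $q$ other fresh units and makes them the children of $U$. Both responses preserve the invariants and fix the requested entry.

Before $U$ is expanded, the algorithm must have asked for entry $s_j+1$ in more than $s_j/(2q)$ different columns of $U$. This costs more than $s_j^2/(2q)$ queries. Hence stage $j$ has at most $2qt_j/s_j^2$ expansions, and each uses up at most $q+1\le 2q$ fresh units. The number of columns in fresh units therefore drops by at most
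$$4q^2t_j/s_j=N/(4q)$$
during the stage.

**Marking.** At the end of each stage, the adversary looks for an emitted fixed edge whose head is placed at an unmarked node. If there is one, it *marks* that node and remembers the edge. The vertex set of a marked node will never change.

**Transition from stage $j$ to stage $j+1$.** First we form the new units. Divide the unmarked fresh units into groups of $\rho$, with fewer than $\rho$ left over. Merge each group into one new unit $U'$, which inherits its placed vertices and intact columns. For every intact column $x$ of $U'$:

- set the last entry of $(x,j)$ to $(x,j+1)$;
- place $(x,j+1)$ at $U'$;
- for all $i\ge j+1$, extend the fixed part of the list of $(x,i)$ to all $s_{j+1}$ level-0 vertices of $U'$.

Every old vertex of $U'$ reaches an old gate and hence a new gate. Every new gate reaches all level-0 vertices of $U'$, hence all old gates, and hence all new gates. So $U'$ satisfies (I3). It holds at most $(q+1)s_{j+1}\le L_{j+1}$ vertices and satisfies the other invariants by construction.

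Next, apply Lemma 3 with $L=L_{j+1}$ to the rest of the old forest, weighting each node by the number of its vertices. Contract every piece to one node. If a piece contains an old unit, give it $q$ fresh new units as additional children, and wire every old unit in the piece to them.

Now the leaves are exactly the new units, and (I1) holds for stage $j+1$. Contraction preserves the descendant relation and hence (I2). A piece that is a single inner node keeps its number of children. Any other piece has at most one old child and at most $q$ new ones. This gives (I4).

For (I3), let $w$ be placed at an old node $\nu$ in a piece $P$. If $w$ reached an old unit in $P$, it now reaches the $q$ new children of $P$. Otherwise $\nu$ was an inner node, and $w$ reached $q$ old units outside $P$ that lie below different children of $\nu$. The forest paths from $\nu$ to these units leave $P$ through different edges, so they enter $q$ different child pieces of $P$. Each of these old units has been wired to new units below its own piece. Thus (I3) holds again.

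The leftover units and a possibly marked fresh unit contain at most $s_{j+1}\le N/(8q)$ columns together. By (1), the new children contain at most
$$\frac{19qn}{L_{j+1}}\cdot q\,s_{j+1}\le\frac{114N}{2^{10}q}\le\frac N{8q}$$
columns. So a transition also removes at most $N/(4q)$ columns from fresh units. With $q$ stages and $q-1$ transitions, at least $N/2$ such columns always remain, as claimed.

**Completing the graph.** After stage $q$, let $\nu_1,\dots,\nu_c$ with $c\le q$ be the marked nodes, ordered by non-increasing depth. Let $e_i$ be the edge remembered for $\nu_i$, and let $w_i$ be its head.

For each $i$, choose a gate $z_i$ below $\nu_i$ that is reachable from $w_i$ and is not below any of $\nu_1,\dots,\nu_{i-1}$. Such a gate exists. None of these earlier nodes is an ancestor of $\nu_i$, which settles the case that $\nu_i$ is a unit. If $\nu_i$ is an inner node, then one of the $q$ children given by (I3) has none of the at most $q-1$ earlier nodes below it.

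Take an unmarked fresh unit $U_0$ and an intact column $x_0$ of it. Put $z_0=(x_0,q)$ and $r=(x_0,q+1)$. Let $y_1,\dots,y_h$ be the level-$(q+1)$ vertices of all other intact columns, so $h\ge N/4-1\ge N/8$. Fix the remaining entries as follows.

1. The free entries of $r$ go to the level-1 vertices of $U_0$.
2. The last entry of $z_{i-1}$ goes to $w_i$ for $1\le i\le c$, and that of $z_c$ goes to $y_1$.
3. The last entry of every other gate goes to a level-1 vertex in another column of its unit.
4. For $i<h$, one free entry of $y_i$ goes to $y_{i+1}$. The other free entries of $y_1,\dots,y_h$ are used to give every vertex outside $\{r,y_1,\dots,y_h\}$ an incoming edge from some $y_i$. There are enough entries, since $h(s_q-1)\ge n$ by (1). Entries left over go to level-0 vertices not yet in the list.

The vertex $w_i$ is not placed at the unit of $z_{i-1}$. So $(z_{i-1},w_i)$ is neither a loop nor a previously fixed edge, and in particular it differs from $e_i$.

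In the completed graph, $r$ has in-degree 0. It reaches $z_0,w_1,z_1,\dots,w_c,z_c,y_1$ in this order, and from there every vertex. The graph is therefore a valid input, and all its DSTs are rooted in $r$.

For $1\le i\le c$, let $A_i$ consist of $r$, the vertices placed at $U_0$, and the vertices placed below $\nu_1,\dots,\nu_{i-1}$. By (I2), an edge can leave $A_i$ only as the last entry of one of $z_0,\dots,z_c$. Of these gates, exactly $z_0,\dots,z_{i-1}$ lie in $A_i$. Also $w_1,\dots,w_{i-1}\in A_i$ and $w_i\notin A_i$. So $(z_{i-1},w_i)$ is the only edge leaving $A_i$, and every DST contains it. Consequently, **no DST contains any of $e_1,\dots,e_c$.**

**Counting the marks.** The algorithm behaves on the completed graph as it did against the adversary, so its guarantees apply to that run. Every emitted edge was fixed when it was emitted, and thus has a placed head.

By (2), an edge is emitted in stage 1, so a node is marked. By the end of stage $j\ge2$, at least $3L_{j-1}$ edges have been emitted, again by (2) and because $3L_{j-1}\le n-1$. The nodes marked earlier hold at most $L_1+\dots+L_{j-1}\le2L_{j-1}$ vertices. At most $2L_{j-1}+k<3L_{j-1}$ emitted edges can have their heads there. Hence a node is marked in every stage.

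Thus $c=k+1$, and the algorithm has emitted $k+1$ spare edges, a contradiction. ∎

Theorem 2 also holds if lists allow random access. One simply treats the $i$th distinct position that the algorithm inspects in a list as the $i$th entry of that list.

### 3.2 Enumeration with Spare Edges

Our algorithms collect edges in *batches*, each of which costs at most one spare edge. A batch is a set of edges with distinct heads, and it has one of two types.

- In a *crossing batch*, every edge joins two different strongly connected components (SCCs) of the input $G$. Its *support* is the set of its heads.
- A *cyclic batch* comes with a strongly connected subgraph $H$ of $G$ with at most $2n$ edges. Each edge of the batch is the only edge of $H$ that enters its head. Its *support* is $V(H)$.

A sequence of batches is *admissible* if no head of a batch lies in the support of an earlier batch. In particular, all heads in the sequence are distinct.

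**Lemma 4.** *Given an admissible sequence $B_1,\dots,B_J$, one can compute in $O(m+nJ)$ time a DST that contains all but at most one edge of each batch.*

**Proof.** Compute the SCCs [12]. Since $G$ has a DST, exactly one SCC has no entering edge. Put all edges of crossing batches into the tree and call their heads *seeds*. Make any vertex of the source SCC a seed; it will be the root. For every other SCC without a seed, add any entering edge to the tree and make its head a seed.

In each SCC, start with its seeds as the reached vertices. Repeatedly add an edge of the SCC from a reached to an unreached vertex. Prefer edges of the subgraphs $H_i$ of the cyclic batches, with $i$ as small as possible. Every vertex except the root gets one incoming edge. No cycle arises, since within an SCC all chosen edges lead to later vertices. The result is a DST, and with $J+1$ queues it takes $O(m+nJ)$ time to compute.

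Let $(u,v)$ belong to a cyclic batch $B_j$, and suppose that $v$ is not the first vertex of $H_j$ to be reached. Then $v$ is not a seed, because it is not the head of a crossing batch and every other seed is alone in its SCC. Just before $v$ is reached, $H_j$ has both reached and unreached vertices, so it offers an eligible edge. The edge chosen for $v$ therefore belongs to some $H_i$ with $i\le j$. Admissibility excludes $i<j$, so this edge is $(u,v)$. ∎

We find batches with a depth first search (DFS) that restarts at an undiscovered vertex whenever its stack is empty. An edge $(s,v)$ is *completed* once it has been read and, if it discovered $v$, the call on $v$ has returned. Let $G'$ be the graph of the edges read so far. At most $n$ of them are not completed.

We divide the search into consecutive *rounds*. Let $n_j$ be the number of vertices that complete an outgoing edge in round $j$.

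**Lemma 5.**

*(a) If $(s,v)$ is completed and $v$ reaches $s$ in $G$, then $v$ reaches $s$ in $G'$.*

*(b) For $J\le n$, we have $n_1+\dots+n_J\le3n$.*

**Proof.** (a) When the edge is completed, $s$ is on top of the stack and $v$ has been discovered. Follow a path from $v$ to $s$ in $G$ up to its first vertex on the stack. All earlier vertices of the path are finished, so this prefix has been read. The stack provides the rest of a path to $s$.

(b) A vertex counted by $n_j$ is on top of the stack at some point of round $j$. Among the vertices that stay on the stack throughout the round, only one can be on top. All other counted vertices are discovered or finished in round $j$. The sum is therefore at most $2n+J$. ∎

**Lemma 6.** *Let $W$ be the union of the supports of an admissible sequence. Suppose that a vertex $s$ has $a\ge\max(1,8|W|)$ completed outgoing edges. In $O(n+|E(G')|)$ time, one can append a batch of size $b\ge a/8$ such that the sequence stays admissible and the union of its supports has at most $6b$ vertices.*

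**Proof.** Let $X$ be the set of heads of these $a$ edges. Search backwards from $s$ in $G'$.

Suppose first that at least half of $X$ is not found. By Lemma 5(a), these vertices lie outside the SCC of $s$. The edges from $s$ to those of them that are not in $W$ form a crossing batch. It has size $b\ge a/2-a/8$, and $|W|+b\le6b$.

Otherwise, let $I$ be the union of the search-tree paths to $s$ from the vertices of $X$ that were found. This is a tree directed towards $s$, with $h\ge a/2$ vertices besides $s$, and all its leaves are in $X$. Add the edges from $s$ to the leaves. The resulting graph $H$ is strongly connected and has at most $2n$ edges.

Every vertex other than $s$ with at most one child in $I$ has in-degree 1 in $H$. There are at least $h/2$ such vertices, since a tree has more leaves than vertices with two or more children. Take the incoming edges of those outside $W$. They form a cyclic batch of size
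$$b\ge h/2-a/8\ge h/4\ge a/8 .$$
The new union of supports has at most $a/8+h+1\le6b$ vertices. ∎

**Theorem 7.** *Let $k\ge0$, $p\ge0$ and $d\ge n$ be integers with*
$$(p+d)\left(\frac{(k+1)\,d}{n}\right)^k\ge m .$$
*A DST can be enumerated deterministically with preprocessing in $O(p)$, delay in $O(d)$, and at most $k$ spare edges.*

**Proof.** Set $b_0=\lceil(p+d)/d\rceil$. The algorithm has three phases.

**Phase 1: Credit Accumulation.** In round $j\ge1$, continue the DFS until it has completed $48d\,b_{j-1}$ further edges or has ended. If all edges of $G$ are now completed, this is the last round. Otherwise apply Lemma 6 to a vertex with the most completed edges. Append the resulting batch $B_j$ to the solution queue, and let $b_j=|B_j|$.

**Phase 2: Extension.** At the end of the last round, apply Lemma 4 to the batches.

**Phase 3: Output Finalization.** Enqueue the tree edges that belong to no batch.

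**Correctness.** At the end of a round $j$ that is not the last, some vertex has $a\ge48d\,b_{j-1}/n_j\ge48b_{j-1}$ completed edges. Inductively $|W|\le6b_{j-1}$, so Lemma 6 applies and gives
$$b_j\ge\frac{6d}{n_j}\,b_{j-1}\ge6b_{j-1}.$$

Suppose that round $k+1$ is not the last. Then $k<n$, since the batches have distinct heads. Lemma 5(b) and the inequality of arithmetic and geometric means yield
$$m>48d\,b_k\ge(p+d)\prod_{j=1}^k\frac{6d}{n_j}\ge(p+d)\left(\frac{2kd}{n}\right)^k\ge(p+d)\left(\frac{(k+1)d}{n}\right)^k,$$
where empty products and zeroth powers equal 1. This contradicts the assumption. So there are at most $k$ batches, and by Lemma 4 at most $k$ spare edges.

**Time Complexity.** The $b_j$ grow geometrically. Hence $O(d\,b_{j-1})$ edges have been read by the end of round $j$, and the round takes $O(d\,b_{j-1})$ steps, including the construction of its batch. For the last round, the same bound covers Phases 2 and 3: all edges have been read, and the number of batches is at most $b_{j-1}$.

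Round 1 thus takes $O(p+d)$ steps. Each later round $j$ is paid for by emitting $B_{j-1}$ with delay in $O(d)$. ∎

The bounds now combine as follows.

**Corollary 8.** *For deterministic enumeration of a DST without a given root:*

*(a) For fixed $k\ge1$ and preprocessing $p\in o(m)$, the optimal delay with at most $k$ spare edges is*
$$\Theta\!\left(n\cdot\min\left\{\Big(\frac mn\Big)^{1/(k+1)},\ \Big(\frac mp\Big)^{1/k}\right\}\right),$$
*where the second term is omitted for $p=0$. For $k=0$, it is $\Theta(m)$.*

*(b) As $\overline\Delta\to\infty$, delay $O(n)$ without preprocessing is attainable with $\Theta(\log\overline\Delta/\log\log\overline\Delta)$ spare edges, and this many are necessary.*

**Proof.** (a) Theorem 7 gives the upper bound. Theorem 1 gives $d\in\Omega(n)$. Theorem 2, applied with delay $\max(d,n)$, then gives $(p+d)(d/n)^k\in\Omega(m)$, which implies the lower bound.

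(b) Theorem 7 applies with $p=0$ and $d=n$ once $(k+1)^k\ge\overline\Delta$. Conversely, for a constant $c\ge1$ and delay $cn$, Theorem 2 requires $(2^{22}c(k+1)^9)^{k+1}>\overline\Delta$. ∎

### 3.3 Randomized Enumeration

We return to the problem without spare edges. For constant error, Theorem 1 gives a lower bound of $\Omega(n)$ on the delay. On sufficiently dense graphs, smaller error costs proportionally more.

**Theorem 9.** *Let $m\ge4n^{3/2}$ and $0<\delta\le1/3$. Every algorithm that enumerates a DST without spare edges and with error $\delta$ has preprocessing in $\Omega(m)$ or delay in $\Omega(\min(m,n/\delta))$.*

**Proof.** By Theorem 1 we may assume $\delta\le1/32$. Let $g=\lceil n^2/m\rceil\ge2$ and $B=\lfloor n/g\rfloor$. Then $B\ge2g$ and $\overline\Delta/4\le B\le\overline\Delta$. The reference graph consists of $g$ disjoint bi-directed cliques of size $B$ or $B+1$, and it has at most $m$ edges.

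To draw an input, choose a clique uniformly and a uniform vertex $h$ in it. In every other clique, independently choose a uniform *entrance*. Redirect the last $g-1$ entries of the list of $h$ to these entrances. The first $B-g\ge B/2$ entries of $h$ are unchanged, so its clique stays strongly connected. A DST exists, and every DST contains all redirected edges.

Let $t=gB^2/8\ge m/64$ and $\kappa=\lceil32\delta B\rceil\le n-1$, and suppose that $p+\kappa d\le t$. Fix the random choices and run the algorithm for $t$ queries on the reference graph. It reads more than $B/2$ entries in at most $gB/4$ lists. With probability at least $3/4$, the list of $h$ is not among them, and the run on the input is the same.

If the reference run emits fewer than $\kappa$ edges, or two of its first $\kappa$ edges have the same head, the algorithm therefore fails with probability at least $3/4$. If it emits a pair that is not a clique edge, this pair is an input edge with probability at most $1/4$, so it fails with probability at least $1/2$.

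Otherwise, consider the heads of its first $\kappa$ edges. At most one clique contains more than half of them. So with probability at least $1/4$, the runs agree and at least $\kappa/2$ heads lie outside the clique of $h$. Given such an $h$, one of these heads is an entrance with probability at least
$$1-e^{-\kappa/(2(B+1))}\ge1-e^{-8\delta}>4\delta .$$
In this event, the edge emitted into that entrance belongs to no DST.

In every case the failure probability exceeds $\delta$. Hence $p+(32\delta\overline\Delta+1)d>m/64$, which proves the theorem. ∎

For the upper bound, we emit only a small random part of each batch. Taking a $\delta$ fraction of every batch would accumulate error over up to logarithmically many rounds. Lemma 5(b) lets us avoid this loss.

**Theorem 10.** *For $0<\delta\le1/3$, there is a randomized algorithm without preprocessing whose delay is always in $O(n/\delta)$ and which always emits a superset of a DST. The expected number of spare edges is at most $\delta$. In particular, it emits exactly a DST with probability at least $1-\delta$.*

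**Proof.** We first describe a deterministic computation and then the choice of edges to emit.

Set $b_0=1$. Round $j$ continues the DFS until some vertex has $48b_{j-1}$ completed edges, or until the search ends. In the first case, Lemma 6 gives a batch $B_j$ of size $b_j\ge6b_{j-1}$. In the second case, the round is the last one and ends by computing a tree $T$ with Lemma 4.

At most $48n_jb_{j-1}$ edges are completed in round $j$. The number $\tau_j$ of steps from the start of the computation to the end of round $j$ therefore satisfies
$$\tau_j\in O\Big(nj+\sum_{i\le j}(j-i+1)\,n_i\,b_{i-1}\Big).$$
Since $b_{i-1}/b_{j-1}\le6^{i-j}$, Lemma 5(b) gives
$$\sum_j\frac{\tau_j}{b_{j-1}}\in O\Big(n\sum_{j\ge1} j\,6^{1-j}+\sum_i n_i\sum_{j\ge i}(j-i+1)\,6^{i-j}\Big)=O(n).$$
Let $cn$ be an upper bound on this sum, for an absolute constant $c$, and put $d=\lceil cn/\delta\rceil$.

The algorithm interrupts the computation after every $d$ steps to emit an edge. During round $j\ge2$, it takes consecutive edges of $B_{j-1}$ in cyclic order, starting at a uniformly random position. After the last round, it emits the edges of $T$ that have not been emitted yet.

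**Time Complexity.** At most $\tau_j/d\le\delta b_{j-1}$ interruptions fall into round $j$. So there are none in round 1, and no batch runs out in a later round. The delay is in $O(d)$.

**Correctness.** The batches, the interruption times and $T$ do not depend on the random choices. Each $B_{j-1}$ has at most one edge outside $T$, and this edge is emitted with probability at most $\tau_j/(d\,b_{j-1})$. The expected number of spare edges is thus at most $cn/d\le\delta$. ∎

If $m<n/\delta$, a total-time algorithm achieves delay $O(m)$. For $m\ge4n^{3/2}$ and preprocessing in $o(m)$, the optimal delay with error $\delta\le1/3$ is therefore $\Theta(\min(m,n/\delta))$.

### 3.4 Directed Minimum Spanning Trees

In the proof of Theorem 1, the edges that pad the lists give the algorithm about $\overline\Delta/4$ tree edges for free. With weights, the padding can be made useless.

**Theorem 11.** *Let $k\le n/4$. With or without a given root, every algorithm that enumerates an MDST with at most $k$ spare edges and error at most $1/3$ satisfies $p+(2k+2)d>m/80$. This holds even if all weights are 1 or 2.*

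**Proof.** Let $D=\lfloor\overline\Delta/4\rfloor$ and $\ell=n-1$. The reference graph has vertices $r,v_1,\dots,v_\ell$, with indices taken cyclically. The vertex $r$ has an edge of weight 2 to every $v_i$. Each $v_i$ lists edges of weight 2 to $v_{i+2},\dots,v_{i+D+1}$, followed by edges of weight 1 to $v_{i-1}$ and $v_{i+1}$. There are $\ell(D+3)\le m$ edges.

Obtain $G_i^+$ by raising the weights of $(v_{i-1},v_i)$, $(v_{i+1},v_i)$ and $(v_i,v_{i-1})$ to 2, and define $G_i^-$ symmetrically. Every DST is rooted in $r$. It uses an edge of weight 2 out of $r$ and an edge of weight 2 into $v_i$. The unique MDST of $G_i^+$ is therefore the path $r,v_i,v_{i+1},\dots,v_{i-1}$, and that of $G_i^-$ runs in the opposite direction after $v_i$.

These two trees share exactly one edge. The counting argument of Theorem 1 now applies with $t=\ell(D+1)/10\ge m/80$ and $\kappa=2k+2$. ∎

## 4 Conclusions and Future Work

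The two variants for which [2] rules out enumeration behave differently once small mistakes are allowed. With weights, the $\Omega(m)$ barrier survives randomization and any fixed number of spare edges. Without weights, each additional spare edge lowers the exponent of the deterministic delay, and randomization brings the delay down to $\Theta(n)$ at constant error.

Three questions remain open. For growing $k$, our deterministic bounds on the delay differ by a factor polynomial in $k$. For $m\in o(n^{3/2})$, we do not know the optimal dependence on a small error probability. Finally, the adversary of Theorem 2 relies on incoming edges being invisible, so the tradeoff may change when incoming adjacency lists are available as well.
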